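# Optimal Approximation of Max k-Cut with a Sparse Subgraph Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given a weighted graph G and a subgraph H, and we want a k-coloring that is proper on H and cuts as much weight of G as possible. For large k we give a randomized polynomial time algorithm with approximation ratio 1 − 1/k + (2 − o(1)) ln k/k² whenever H has maximum degree o(k). This is the ratio of Frieze and Jerrum for the problem without H. If H is d-inductive or a union of d trees, with d = o(k), the ratio is smaller by (1 + o(1))d/k². Under the Unique Games Conjecture both ratios are optimal up to the o(1) terms. Under the same conjecture, degree k − 1 makes the problem strictly harder than Max k-Cut: the possible gain over 1 − 1/k is then o(ln k/k²).

## 1 Introduction

When k frequencies are allocated to the transmitters of a cellular network, some pairs of transmitters must not share a frequency, while other pairs may share one at a cost. Kann, Lagergren and Panconesi [7] modeled this as *Max k-Cut with subgraph guarantee*. The input is a graph G with nonnegative edge weights and a subgraph H. A k-coloring is feasible if no edge of H is monochromatic, and its value is the weight of the properly colored edges of G.

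They leave monochromatic a fraction 1/k of the weight if H has degree log k − 1, a fraction 1/(k − d) if H is d-inductive, and a fraction 1/(k − 2d + 1) if H is a union of d trees. They note that hardness results for Max k-Cut [6] carry over, and suggest that the guarantee might allow higher lower bounds.

Without H the problem is well understood. The semidefinite algorithm of Frieze and Jerrum [5] has ratio 1 − 1/k + (2 + o(1)) ln k/k². Khot, Kindler, Mossel and O'Donnell [9] showed that this is optimal under the Unique Games Conjecture (UGC) [8]. In this paper we find the price of the guarantee, as k grows, in the following scenarios. All claims of optimality and hardness assume the UGC.

- H has maximum degree o(k). The guarantee is free: the optimal ratio is still 1 − 1/k + (2 + o(1)) ln k/k².
- H is d-inductive or a union of d trees, with d = o(k). Each tree costs asymptotically one color: the optimal ratio is 1 − 1/k + ((2 + o(1)) ln k − (1 + o(1))d)/k².
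- H has maximum degree k − 1. No polynomial time algorithm retains any fixed fraction of the term 2 ln k/k².

Call H a *(Δ, d)-graph* if it is given as the union of a graph of maximum degree at most Δ and a graph oriented with out-degrees at most d. Both d-inductive graphs and unions of d trees are (0, d)-graphs.

**Theorem 1.** For every η > 0 there are δ > 0, k₀ and C such that the following holds when k ≥ k₀, Δ + d ≤ δk and H is a (Δ, d)-graph. A randomized polynomial time algorithm always finds a feasible coloring, and its expected value is at least

$$1-\frac1k+\frac{(2-\eta)\ln k-(1+\eta)d}{k^2}$$

times the optimum. A variant finds a feasible coloring in which each edge is monochromatic with probability at most 1/k + ((1 + η)d + C)/k².

**Theorem 2.** Assume the UGC. For every η > 0 there are δ > 0 and k₀ such that, for k ≥ k₀, it is NP-hard to achieve

(a) ratio 1 − 1/k + ((2 + η) ln k − d)/k², for any given d ≤ δk, when H is d-inductive and a union of d trees;

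(b) ratio 1 − 1/k + η ln k/k², when H is a disjoint union of k-cliques.

Degrees between δk and k − 1 are left open.

Why is the guarantee difficult to combine with semidefinite rounding? The gain is only about ln k/k² per edge. Ordinary rounding can put a vertex in conflict with probability about Δ/k, and recoloring such vertices can cost about Δ/k² per edge. This destroys the gain once Δ is much larger than ln k. We therefore build one color class at a time by a martingale, which can be stopped near crowded vertices without changing the sign of any covariance.

Rounding by a stopped random walk goes back to Bansal [2]. It was applied to cut problems, also with global side constraints, by Abbasi-Zadeh et al. [1]; see also Eldan and Naor [4]. Cardinality constraints are treated in [10, 13]. Random independent sets in which non-adjacent vertices are uncorrelated appear in Shearer's work [14]. Coloring in stages while degrees shrink is the semi-random method [11], and our deletion step is a form of alteration [3]. Theorem 2(a) is a direct consequence of [9]. Theorem 2(b) uses the reduction scheme of [9] with a new test.

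*Comment:* as is customary, we compute with real numbers and disregard the arbitrarily small error in solving a semidefinite program.

## 2 Preliminaries

A graph is *d-inductive* if its vertices can be ordered so that each has at most d earlier neighbors. Every subgraph of a (Δ, d)-graph has average degree at most Δ + 2d, so such a graph is (Δ + 2d)-inductive. Let n be the number of vertices.

Fix ε > 0, small in terms of η, and put δ = ε²/20. Let m₀ be large in terms of ε, and let k be large in terms of m₀. Constants in O(·) are absolute. Inequalities between matrices are entrywise.

The algorithm uses vectors z_v ∈ ℝⁿ and a number β, chosen in one of two ways. We write ρ_uv = ⟨z_u, z_v⟩ and ρ⁺_uv = max(ρ_uv, 0).

*Guided mode*, used only if d ≤ (ln k)/√ε. Here β = (1 − √ε)/k, and the z_v are unit vectors maximizing

$$\sum_{uv} w(u,v)\,(1-1/k)(1-\rho_{uv})$$

subject to ρ_uv ≥ −1/(k − 1), with equality on the edges of H. Placing the colors at the corners of a regular simplex shows that the maximum is at least the optimum.

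*Blind mode.* Here β = 0 and all z_v = 0.

In both modes ρ_uv ≤ 0 on the edges of H.

**Definition 3.** A pair of distinct vertices u, v is *tight* if ρ_uv ≤ −β.

## 3 One color class

In this section we choose one color class when m colors remain, m₀ < m ≤ k. We work in an induced subgraph of H. Let A be the adjacency matrix of its bounded degree part and D that of its oriented part, and let d_u be the sum of row u of D. We assume:

(∗) All row sums of A and D are at most 3δm. In guided mode, also d_u ≤ (ln m)² for all u.

Put

$$T=2(1-4\varepsilon)\ln m,\qquad \kappa=\beta T,\qquad p=\frac1{m(1-\varepsilon\kappa)},\qquad \theta=m^{-\varepsilon}.$$

Note that κ ≤ 2(ln m)/m.

### 3.1 Repulsion

Vertices with common neighbors tend to be excluded from a class together, which correlates them positively. In this subsection we define a weak repulsion that will cancel this effect for the bounded degree part.

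Let c_j ≤ 4^j be the Catalan numbers, and put

$$X=\frac{12}{m}A,\qquad R=\sum_{j=0}^k c_jX^j .$$

Obtain S from AR, and S′ from DR, by setting to zero the diagonal and all entries (u, v) with ρ_uv > 0. The matrix S is symmetric. Put B = S + S′.

The row sums of X are at most 36δ, so those of R are at most 2. Hence the row sums of S are at most 6δm, and row u of S′ sums to at most 2d_u. Since R is at least the identity, S ≥ A and S′ ≥ D.

**Lemma 4.** Let u, v be tight and q = S(u,v) + S′(u,v) + S′(v,u). Then

$$\sum_w B(u,w)B(v,w)\le \frac{mq}{12}+(1+O(\varepsilon))d_u+m^22^{-k}.$$

*Proof.* R is symmetric and commutes with A. So the sum is at most the (u, v) entry of

$$(A+D)R^2(A+D)^{\mathsf T}=A(AR^2)+D(AR^2)+(D(AR^2))^{\mathsf T}+DR^2D^{\mathsf T}.$$

The Catalan recurrence gives XR² ≤ R + E, where E = Σ_{j>k} c_jX^j has entries at most 2^{−k}. Thus the first three terms contribute at most mq/12 + m²2^{−k}.

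For j ≥ 1 the entries of X^j are at most (12/m)(36δ)^{j−1}. Hence R² differs from the identity by O(1/m) in each entry. The last term therefore contributes at most d_u + O(d_ud_v/m), and d_v ≤ 3δm. ∎

### 3.2 A stopped walk

Each vertex v carries a mass x_v. Its *load* is L_v = Σ_w S(v,w)x_w. Put N = ⌈nT/ε²⌉, h = T/N and π = (1 − hβ)^N, so that 1 − κ ≤ π ≤ e^{−κ}.

**Algorithm A.**

1. Set x_v = p for all v. No vertex is frozen.
2. Repeat N times: choose ξ ∈ {−1, 1}ⁿ uniformly; multiply the mass of every unfrozen v by 1 + √h⟨z_v, ξ⟩; then permanently freeze every v with x_v ≥ θ or L_v ≥ ε.
3. Let τ_v be the step in which v was frozen, or N if it never was. Output y_v = πx_v if τ_v < N, and y_v = x_v otherwise.

The factor π in step 3 is essential. For a particular tight pair, freezing may be typical in just those runs where both masses are large, and the walk then gains little for that pair. The factor π restores the gain. It costs little because, for a single vertex, freezing is rare.

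Write Y_v = √h⟨z_v, ξ⟩. Then |Y_v| ≤ ε and E[Y_uY_v] = hρ_uv, and all moments of odd order vanish. Hence each x_v is a positive martingale. Moreover:

(†) The product of the masses of two or three distinct vertices with pairwise nonpositive inner products is a supermartingale.

Initially all masses are below θ and all loads are at most 7δ < ε. A step at most doubles each mass. So x_v ≤ 2θ always, and L_v ≤ 2ε at time τ_v.

**Lemma 5.** At the end of Algorithm A:

(a) E[y_v] ≥ 1/m;

(b) E[x_ux_v] ≤ p² + 2θTpρ⁺_uv for u ≠ v;

(c) E[y_uy_v] ≤ πp² for every tight pair.

*Proof.* (a) By (†) and the definition of S, the product x_vL_v is a supermartingale. It starts at no more than 7δp. Stopping it at τ_v gives

$$E[x_v;\ v\text{ is frozen by its load}]\le 7\delta p/\varepsilon\le\varepsilon p/2 .$$

By Taylor's formula,

$$E(1+Y_v)^{1+\varepsilon}\le 1+\frac{\varepsilon(1+\varepsilon)h}{2(1-\varepsilon)} .$$

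Since (1 + ε)(1 − 4ε) ≤ (1 − ε)(1 − 2ε), it follows that E[x_v^{1+ε}] ≤ p^{1+ε}m^{ε(1−2ε)}. Therefore

$$E[x_v;\ x_v\ge\theta]\le\theta^{-\varepsilon}E[x_v^{1+\varepsilon}]\le 2pm^{-\varepsilon^2}\le\varepsilon p/2 .$$

Together these give E[y_v] ≥ p − (1 − π)εp ≥ p(1 − εκ) = 1/m.

(b) At all times E[x_ux_v] ≤ 2θp. So each step increases E[x_ux_v] by at most 2θp·hρ⁺_uv.

(c) While both vertices are unfrozen, a step multiplies x_ux_v by 1 + hρ_uv ≤ 1 − hβ in expectation. Afterwards the factor is 1. Thus

$$Z_i=x_ux_v\,(1-h\beta)^{-\min(i,\tau_u,\tau_v)},$$

with the masses taken after step i, is a supermartingale. If τ_u = τ_v = N, then y_uy_v = πZ_N. Otherwise y_uy_v ≤ πx_ux_v ≤ πZ_N. ∎

### 3.3 From masses to an independent set

In the bounded degree part we give priority to the vertices that were frozen first. Put

$$Q_{vw}=\min\{1,\ S(v,w)\,\mathbf 1[\tau_w\le\tau_v]+S'(v,w)\}.$$

If τ_w ≤ τ_v, then x_w has its final value at time τ_v. So S contributes at most 2ε to Σ_w Q_vw x_w. By (∗), S′ contributes at most 4θ(ln m)² in guided mode and at most 6δ in blind mode. Hence Σ_w Q_vw x_w ≤ 3ε.

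Put μ_v = y_v/(1 − 4ε). In every run of Algorithm A we have

$$\mu_v\le\varepsilon,\qquad \sum_wQ_{vw}\mu_w\le4\varepsilon,\qquad s_v:=\prod_w(1-Q_{vw}\mu_w)\ge1-4\varepsilon. \tag{1}$$

**Algorithm B.** All choices in steps 2–4 are independent.

1. Run Algorithm A.
2. Mark each vertex v with probability μ_v.
3. Each marked vertex w eliminates each other vertex v with probability Q_vw.
4. Put each marked vertex v that was not eliminated into I with probability (1 − 4ε)/s_v.

**Lemma 6.** The set I is independent in H, and:

(a) Pr[v ∈ I] ≥ 1/m;

(b) Pr[u, v ∈ I] ≤ (1 + O(ε))/m² + ρ⁺_uv m^{−1−ε/2} for u ≠ v;

(c) for every tight pair,

$$\Pr[u,v\in I]\le\frac{1-(1-3\varepsilon)\kappa}{m^2}+\frac{(1+O(\varepsilon))d_u}{m^3}+\frac1{k^3}.$$

*Proof.* For an edge uv of H, one of Q_uv and Q_vu equals 1. So I is independent.

Condition on the run of Algorithm A. Then v ∈ I with probability exactly y_v, and Lemma 5(a) gives (a). The probability that u, v ∈ I is y_uy_vΛ₁Λ₂, where

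$$\Lambda_1=\frac{(1-Q_{uv})(1-Q_{vu})}{(1-Q_{uv}\mu_v)(1-Q_{vu}\mu_u)},\qquad
\Lambda_2=\prod_{w\ne u,v}\Big(1+\frac{\mu_w(1-\mu_w)Q_{uw}Q_{vw}}{(1-Q_{uw}\mu_w)(1-Q_{vw}\mu_w)}\Big).$$

By (1),

$$\Lambda_1\le1-\tfrac12\max(Q_{uv},Q_{vu}),\qquad \Lambda_2\le1+(1+O(\varepsilon))\sum_wQ_{uw}Q_{vw}x_w\le1+O(\varepsilon).$$

Now (b) follows from Lemma 5(b).

For (c), let q be as in Lemma 4. If one of its three summands is at least 1, then Λ₁ = 0. Otherwise q < 3 and Λ₁ ≤ 1 − q/6. Since Q ≤ B, the conditional probability is then at most

$$(1-q/6)\,y_uy_v+(1+O(\varepsilon))\sum_wB(u,w)B(v,w)\,x_ux_vx_w .$$

Here q and B do not depend on the run. In each nonzero term of the sum, the three vertices are distinct and have pairwise nonpositive inner products. So E[x_ux_vx_w] ≤ p³ by (†). Lemmas 4 and 5(c) give

$$\Pr[u,v\in I]\le(1-q/6)\pi p^2+(1+O(\varepsilon))\,p^3\Big(\frac{mq}{12}+d_u+m^22^{-k}\Big).$$

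As π and pm are close to 1, the coefficient of q is negative. Finally, πp²m² ≤ e^{−κ}(1 − εκ)^{−2} ≤ 1 − (1 − 3ε)κ. ∎

## 4 All color classes

In this section we apply Algorithm B repeatedly and prove Theorem 1. Put r_m = ⌈3 log₂ m⌉.

**Algorithm C.**

1. Let U_k be the set of all vertices. For m = k, k − 1, …, m₀ + 1 do:
   - *Drop* each v ∈ U_m that has, within U_m, more than 2Δm/k + r_m neighbors in the bounded degree part or more than 2dm/k + r_m out-neighbors. Let V_m be the rest of U_m.
   - Run Algorithm B on V_m. Give its output I_m the *tentative* color m, and put U_{m−1} = V_m \ I_m.
2. Scan all vertices in an order in which each has at most k/3 earlier H-neighbors. A vertex keeps its tentative color if it has one and no earlier H-neighbor has received that color as its final color. Otherwise it *redraws*: it takes a uniformly random color among those that are not final colors of earlier H-neighbors.

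The order exists because Δ + 2d ≤ k/3, and the result is always feasible. Each V_m satisfies (∗). For the second part of (∗), note that in guided mode dm/k ≤ (ln m)/√ε, since (ln x)/x is decreasing for x ≥ 3.

The next two lemmas show that step 2 is negligible. Afterwards we bound the probability that an edge is monochromatic.

**Lemma 7.** Let m₀ ≤ m ≤ k and let W be a set of s ≤ r_m + 1 vertices. Then Pr[W ⊆ U_m] ≤ (1 + ε)(m/k)^s.

*Proof.* Condition on any history with W ⊆ V_j. By Lemma 6(a), (b) and Bonferroni's inequality, I_j misses W with probability at most 1 − s/j + s²j^{−1−ε/2}. Multiplying over j = m + 1, …, k gives

$$\Pr[W\subseteq U_m]\le(m/k)^s\exp\big(s/m+2s^2m^{-\varepsilon/2}/\varepsilon\big).$$

The last factor is at most 1 + ε, since s = O(ln m) and m₀ is large. ∎

**Lemma 8.** For u ≠ v, the probability that u and v get the same final color and at least one of them redraws is at most 12m₀/k².

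*Proof.* Suppose v is dropped at stage m because of the bounded degree part. Then U_m contains v and at least (2Δm/k)^r ordered r-tuples of distinct neighbors of v, where r = r_m. By Lemma 7, the expected number of such tuples lying in U_m together with v is at most 2Δ^r(m/k)^{r+1}. So this event has probability at most 2^{1−r}m/k ≤ 2/(m²k). The same holds for out-neighbors. Also Pr[v ∈ U_{m₀}] ≤ (1 + ε)m₀/k. In total, v lacks a tentative color with probability at most 2m₀/k.

Given the past, a redrawing vertex takes any specified color with probability at most 3/(2k). A vertex with a tentative color redraws only if an earlier neighbor redrew and took that color. So the largest probability φ that a vertex redraws satisfies

$$\varphi\le \frac{2m_0}k+\frac k3\cdot\varphi\cdot\frac3{2k},$$

and φ ≤ 4m₀/k.

Let u precede v. In the event of the lemma, either v redraws and takes the final color of u, or u redraws and takes the tentative color of v. Each case has probability at most 3φ/(2k). ∎

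**Lemma 9.** Let P_uv be the probability that distinct vertices u and v get the same final color.

(a) P_uv ≤ (1 + O(ε))/k + ρ⁺_uv/2.

(b) In blind mode, P_uv ≤ 1/k + ((1 + O(ε))d + O(m₀))/k².

(c) In guided mode, every tight pair has P_uv ≤ 1/k + ((1 + O(ε))d − (2 − O(√ε)) ln k)/k².

*Proof.* We may assume that uv is not an edge of H. Put a_m = Pr[u, v ∈ V_m] and b_m = Pr[u, v ∈ I_m]. By Lemma 8, P_uv ≤ Σ b_m + 12m₀/k².

By Lemmas 6(b) and 7, Σ b_m ≤ (1 + O(ε))/k + 2ρ⁺_uv k^{−ε/2}. This gives (a).

Now let the pair be tight, and let γ_m be the value of (1 − 3ε)κ at stage m. By Lemma 7, each out-neighbor of u lies in V_m together with u and v with probability at most (1 + ε)(m/k)³. So Lemma 6(c) gives

$$b_m\le\frac{(1-\gamma_m)a_m}{m^2}+\omega,\qquad\text{where }\ \omega=\frac{(1+O(\varepsilon))d+1}{k^3}.$$

By Lemma 6(a) and inclusion–exclusion,

$$a_{m-1}\le(1-2/m)a_m+b_m\le(1-1/m)^2a_m+\omega .$$

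Dividing by (m − 1)² and iterating, we get a_m/m² ≤ 1/k² + ωΣ_{j≥m} j^{−2} ≤ 1/k² + εω. Hence

$$\sum_m b_m\le\frac1k-\frac1{k^2}\sum_m\gamma_m+(1+\varepsilon)k\omega .$$

In blind mode all pairs are tight and γ_m = 0, which gives (b). In guided mode

$$\sum_m\gamma_m=\frac{2-O(\sqrt\varepsilon)}k\sum_{m=m_0+1}^k\ln m\ge(2-O(\sqrt\varepsilon))\ln k,$$

which gives (c). ∎

*Proof of Theorem 1.* The variant is blind mode, and its bound is Lemma 9(b). If d > (ln k)/√ε, this bound also gives the claimed ratio, because 2 ln k < 2√ε·d.

Otherwise use guided mode, and let α be the claimed ratio. It suffices to show, for every edge, that

$$1-P_{uv}\ge\alpha(1-1/k)(1-\rho_{uv}). \tag{2}$$

For a tight pair the right side is at most α, and Lemma 9(c) applies. For the other pairs we use α(1 − 1/k) ≤ 1 − (2 − ε)/k. If −β < ρ_uv ≤ 0, the right side of (2) is at most 1 − (1 + √ε − ε)/k. If ρ_uv > 0, it is at most 1 − (2 − ε)/k − ρ_uv/2. In both cases (2) follows from Lemma 9(a).

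It remains to consider the running time. We solve at most one semidefinite program. Each of the fewer than k stages takes O(k) matrix products and O(nε^{−2} ln k) steps of the walk. So the time is polynomial in n and k. ∎

## 5 Lower bounds

The symbols introduced in Sections 3 and 4 are not used in this section, and some letters get new meanings.

### 5.1 A union of d trees

Under the UGC, Max q-Cut is NP-hard to approximate within 1 − 1/q + (2 + o(1)) ln q/q² [9]. Take an instance G₀ with q = k − d. Add d new vertices, joined to each other and to all of G₀ by edges of weight zero, and let H consist of the new edges. Then H is d-inductive and a union of d stars.

In a feasible coloring the new vertices use up d colors, and G₀ is colored freely with the other k − d. Since 1/(k − d) ≥ 1/k + d/k² and k − d ≥ (1 − δ)k, Theorem 2(a) follows.

### 5.2 A test on permutations

A k-clique contains every color exactly once, so its vertices cannot follow their own vectors independently of each other. In this subsection we construct a test that turns this dependence into monochromatic edges.

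Let Ω be the group of permutations of [k], and let σ ∈ Ω be a k-cycle. Fix a constant 0 < λ ≤ 1/3 and let k be large. Draw τ ∈ Ω as follows.

1. With probability 1 − λ let J = [k]. Otherwise let J be a uniformly random set of size ⌈k/2⌉ containing 1.
2. Let τ be uniform among the permutations that fix every point outside J and have τ(1) ≠ 1.

Define (Kφ)(x) = E φ(xτ). Let Π_J be the orthogonal projection that averages over the permutations of J. For fixed J the operator is (|J|Π_J − Π_{J∖{1}})/(|J| − 1). So K is self-adjoint, and on functions of mean zero it has the following properties.

(K1) The functions φ(x(1)) have eigenvalue −1/(k − 1). Indeed, τ(1) is uniform on {2, …, k}.

(K2) On their orthogonal complement all eigenvalues lie in [−3λ/k, λ]. Indeed, J = [k] contributes zero there, and for the other sets J the operator has eigenvalues in [−3/k, 1].

(K3) The functions φ(x(i)) − φ(x(j)), with distinct i, j ≥ 2, have a common eigenvalue of at least λ/3. Indeed, by symmetry the eigenvalue is Pr[τ(i) = i] − Pr[τ(i) = j], which is at least Pr[i ∉ J].

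Let 𝓗 be the direct sum of ℓ copies of the space of mean zero functions on Ω. The operator K and right translation by σ act on each copy. Let g and g′ be standard Gaussian vectors in 𝓗 with cross-covariance K, and put 𝒮(f) = E[f(g)f(g′)]. In an orthonormal eigenbasis with eigenvalues κ_i, the Hermite expansion of f gives

$$\mathcal S(f)=\sum_\nu\hat f(\nu)^2\prod_i\kappa_i^{\nu_i}.$$

**Lemma 10.** If f : 𝓗 → [0, 1] satisfies Σ_{j=1}^k f(σ^j g) = 1 for all g, then

$$\mathcal S(f)\ge\frac1{k^2}-\frac{O(\lambda^{1/3}\ln k+\lambda^{-2})}{k^3}.$$

*Proof.* We have Ef = 1/k and Ef² ≤ 1/k. Call a coordinate *negative* if κ_i < 0. By (K1) and (K2), all κ_i ≥ −1/(k − 1).

For 0 ≤ t ≤ 1/λ consider the terms f̂(ν)² ∏_{i: κ_i ≥ 0} (tκ_i)^{ν_i}. Let ψ(t) be their sum over all ν ≠ 0 of degree 0 in the negative coordinates. Let χ(t) be their sum over all ν of degree 1 in the negative coordinates. In 𝒮(f), the terms of even degree in these coordinates are nonnegative, and those of odd degree at least 3 total at least −k^{−3}. Thus

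$$\mathcal S(f)\ge k^{-2}+\psi(1)-\chi(1)/(k-1)-k^{-3}. \tag{3}$$

A [0, 1]-valued function of a Gaussian vector with mean a has linear part of squared norm at most 2a² ln(1/a). This is the level-one inequality; it follows from Jensen's inequality and E e^{s⟨v,g⟩} = e^{s²/2} for unit v. The bound is at most 2(a² + k^{−2}) ln k.

Smooth f in each nonnegative coordinate by the Ornstein–Uhlenbeck operator with correlation √(tκ_i). Fix these coordinates, apply the level-one inequality in the negative ones, and average. The conditional mean a has E a² = k^{−2} + ψ(t), so

$$\chi(t)\le2\,(2k^{-2}+\psi(t))\ln k. \tag{4}$$

If ψ(1) ≥ k^{−5/2}, then (3) and (4) give 𝒮(f) ≥ k^{−2}. So assume ψ(1) < k^{−5/2}. As ψ(1/λ) ≤ Ef² ≤ 1/k, Hölder's inequality gives

$$\psi(\lambda^{-1/3})\le\psi(1)^{2/3}\psi(1/\lambda)^{1/3}\le k^{-2}.$$

By (4), χ(λ^{−1/3}) ≤ 6k^{−2} ln k. Hence χ(0) ≤ 6k^{−2} ln k and χ(1) − χ(0) ≤ 6λ^{1/3}k^{−2} ln k.

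Let L/k² be the squared norm of the linear part of f in the directions of (K1). The other negative eigenvalues are at least −3λ/k. So (3) improves to

$$\mathcal S(f)\ge k^{-2}+\psi(1)-\big(2L+1+O(\lambda^{1/3}\ln k)\big)k^{-3}. \tag{5}$$

If L ≤ 1 we are done. Otherwise we show that ψ(1) is large.

Choose a unit vector e₁ = (φ_i(x(1)))_{i≤ℓ} with E[f⟨e₁, g⟩] = √L/k. Consider the quadratic form

$$\Phi(v)=E\big[f(g)\,(\langle v,g\rangle^2-\|v\|^2)\big].$$

By Cauchy–Schwarz, Φ(e₁) ≥ (L − 1)/k.

The vectors e_j = (φ_i(x(j)))_{i≤ℓ}, j ∈ [k], form a regular simplex centered at the origin, and σ permutes them. So Z = Σ_j(⟨e_j, g⟩² − 1) is invariant under σ. The hypothesis on f now gives Σ_j Φ(e_j) = E[fZ] = E[Z]/k = 0. Since Σ_j e_je_j^T is a multiple of the projection on the span of the simplex, Φ has trace zero on that span.

The orthogonal complement of e₁ in the span is spanned by the e_i − e_j with i, j ≥ 2. Let b₁, …, b_{k−2} be an orthonormal basis of it. Then Σ_i Φ(b_i) = −Φ(e₁). By (K3) we may take the b_i as part of our eigenbasis, which does not change ψ. The Hermite coefficient of (⟨b_i, g⟩² − 1)/√2 is Φ(b_i)/√2. Therefore

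$$\psi(1)\ge\frac{\lambda^2}{18}\sum_i\Phi(b_i)^2\ge\frac{\lambda^2(L-1)^2}{18k^3}.$$

Insert this in (5) and note that 2L − λ²(L − 1)²/18 ≤ O(λ^{−2}). ∎

A function F on Ω^ℓ has a multilinear expansion in an orthonormal basis of the mean zero functions on Ω. It thus defines a polynomial on 𝓗, on which 𝒮 takes the value ⟨F, K^{⊗ℓ}F⟩. The *degree-D influence* of coordinate i is the sum of the squared coefficients of the terms of degree at most D that involve i.

We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz [12, Section 3] in the following form. For every k and γ > 0 there are D and ι > 0, independent of ℓ, with this property. Let F : Ω^ℓ → [0, 1] have all degree-D influences at most ι. Let P be its polynomial with the part of degree j multiplied by (1 − γ)^j. Then the negative part P₋ has Gaussian L² norm at most γ.

**Lemma 11.** Take D and ι for γ = k^{−5}. Let F : Ω^ℓ → [0, 1] have all degree-D influences at most ι, and let Σ_j F(xσ^j) = 1 for all x, where σ acts on every coordinate. Then ⟨F, K^{⊗ℓ}F⟩ satisfies the lower bound of Lemma 10.

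*Proof.* All |κ_i| ≤ 1/2, so 𝒮(P) differs from ⟨F, K^{⊗ℓ}F⟩ by at most γ. The identity Σ_j P∘σ^j = 1 holds coefficient by coefficient. Hence Σ_j P₊∘σ^j = 1 + Σ_j P₋∘σ^j. It follows that f = P₊/Σ_j P₊∘σ^j satisfies the hypothesis of Lemma 10, and that ‖f − P‖₂ ≤ (k + 1)γ. Thus |𝒮(f) − 𝒮(P)| ≤ 2(k + 1)γ ≤ k^{−3}. ∎

### 5.3 Disjoint cliques

A *unique game* is a bipartite graph with a permutation π_uw of [ℓ] on each edge uw, where u is on the left. A labeling of the vertices by [ℓ] satisfies the edge if π_uw maps the label of w to the label of u. The UGC states that for every ζ > 0 there is an ℓ for which it is NP-hard to tell whether a fraction 1 − ζ of the edges can be satisfied or at most a fraction ζ.

**The Reduction.** For x ∈ Ω^ℓ write x^π = (x_{π(1)}, …, x_{π(ℓ)}).

1. The vertices of G are the pairs (w, x), with w a right vertex and x ∈ Ω^ℓ.
2. H consists of the k-cliques {(w, xσ^j) : j ∈ [k]}.
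3. Choose a left vertex u with probability proportional to its degree, and two independent random neighbors w and w′. Choose x uniformly and put x′_i = x_iτ_i, with the τ_i drawn independently as in Section 5.2. The weight of an edge is the probability that its ends are (w, x^{π_uw}) and (w′, (x′)^{π_uw′}). Loops are never cut and can be discarded.

*Proof of Theorem 2(b).* Suppose a labeling satisfies a fraction 1 − ζ of the edges. Give (w, x) the color x_i(1), where i is the label of w. This coloring is proper on H. Since τ_i(1) ≠ 1 for every i, it cuts weight at least 1 − 2ζ.

Suppose instead that no labeling satisfies more than a fraction ζ, and take any feasible coloring. Let F_w^a(x) indicate that (w, x) has color a. Let F_u^a(x) be the average of F_w^a(x^{π_uw}) over the neighbors w of u. Each clique contains each color once, so Σ_j F_u^a(xσ^j) = 1. The uncut weight is

$$E_u\sum_a\langle F_u^a,K^{\otimes\ell}F_u^a\rangle .$$

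Call u *bad* if some F_u^a has a coordinate of degree-D influence above ι, and label u by such a coordinate. Label each w by a random coordinate that has degree-D influence at least ι/2 in some F_w^a, if there is one. There are at most 2kD/ι candidates. Influences are convex and at most 1. So, for a bad u, at least a fraction ι/2 of its neighbors have the matching label among their candidates. It follows that Pr[u is bad]·ι²/(4kD) ≤ ζ.

Choose ζ ≤ k^{−3} so small that Pr[u is bad] ≤ k^{−3}. By Lemma 11, the cut weight is then at most

$$1-\frac1k+\frac{O(\lambda^{1/3}\ln k+\lambda^{-2})}{k^2}.$$

Take λ small in terms of η, and then k large. ∎

For disjoint k-cliques the bound is tight up to the term η ln k/k². Coloring each clique by an independent random permutation gives ratio 1 − 1/k.

Does it matter that H is light in these instances, whereas in [7] it is chosen to be heavy? It does not. Remove any weight from H, which only widens the gap, and scale so that the total weight is 1. Replace each clique (in Section 5.1, each vertex of G₀) by M copies, and spread each weight evenly over the M² copies of its edge. Picking one copy of each at random shows that the optimum is unchanged. Now give the edges of H weights between 2/M² and 3/M². For polynomially large M their total is negligible. The cliques then form the heaviest subgraph of degree k − 1. The d stars, weighted in decreasing order, are the first d successive maximum spanning forests.
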